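# On Interpolation and Worst-Case Bounds for Coordinate-wise Smooth Convex Functions: Elementary Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kamri, Glineur, Hendrickx and Necoara base their analysis of block coordinate descent on an interpolation theorem for coordinate-wise smooth convex functions. It states that a family of pairwise inequalities characterizes the class, and that these inequalities suffice to interpolate two points but not three or more. We give a short, self-contained proof that uses no Fenchel conjugation. Two points are interpolated by rounding the edge of the maximum of their tangent planes. Failure for three points follows by differentiating a second difference at its maximum. We also derive the same authors' scale invariance and lower bound for cyclic coordinate descent from a single application of the chain rule.

**Keywords.** Coordinate-wise smoothness, convex interpolation, cyclic coordinate descent.

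## 1 Introduction

Block coordinate descent (BCD) methods minimize a function by modifying one group of variables at a time. Their natural setting is the class of convex functions whose partial gradients are each Lipschitz continuous along their own block.

The Performance Estimation Problem (PEP) approach [2,10] computes worst-case guarantees by optimizing over the points, gradients and function values that a method may encounter. It therefore requires conditions under which such data come from a function of the class. For coordinate-wise smooth convex functions, this question is addressed by the interpolation theorem of Kamri, Glineur, Hendrickx and Necoara [5, Theorems 2.2–2.4]. We regard it as the main theorem of [5], since it underlies the PEP framework and its proof fills the appendix. We also prove the two worst-case results highlighted in the abstract of that paper [5, Theorems 3.1 and 3.2].

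**Related work.** For a single block, Taylor, Hendrickx and Glineur [10, Corollary 1] showed that the pairwise inequalities are sufficient for any finite number of points. For several blocks, their necessity was proved by Shi and Liu [9, Lemma 1.1]. That proof combines the block upper bound of [7] with a classical argument of Nesterov [6, Theorem 2.1.5]. The converse for functions, the two-point result and a three-point counterexample appear in [5]. The framework is also developed in the thesis [4], and stronger necessary conditions are derived in [8]. The only earlier proofs of the two-point and three-point statements known to us are those of [5]; we have not compared with the full texts of [4,8].

Our interpolant uses the quadratic rounding of the absolute value due to Huber [3]. Rounding a maximum in this way is classical, see Zang [11]. For a single block, the resulting function is the two-point case of the extension formula of Drori and Taylor [1].

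**Contributions and Paper Organization.**

(i) Section 2 states the interpolation theorem, which is proved in the Appendix. The principal simplification concerns two points. The proof in [5] defines the interpolant through its conjugate, verifies four subgradient inequalities, establishes convexity of one auxiliary function per block, conjugates back, and invokes the characterization of the class. We write the interpolant in closed form and differentiate it once.

(ii) The counterexample in [5] is verified using three auxiliary points, convexity, both smoothness constants and a case distinction. We replace this argument with the fact that a gradient vanishes at a maximum. The proof covers all smoothness constants, all block sizes and every cardinality $N\ge3$.

(iii) Section 3 obtains scale invariance and the lower bound as two cases of one lemma. The constructions are those of [5]. The gain is that the computation is done once, and that the lower bound needs neither scale invariance nor attainment of the worst case.

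For the characterization of the class, we include the known short argument [6,9,5] and claim no novelty. No proof below relies on a cited result.

## 2 Preliminaries and interpolation conditions

### 2.1 Coordinate-wise smooth functions and cyclic coordinate descent

Write $\mathbb R^d=\mathbb R^{d_1}\times\dots\times\mathbb R^{d_p}$ with all $d_\ell\ge1$, and split the identity matrix accordingly as $(U_1,\dots,U_p)$. Put $x^{(\ell)}=U_\ell^\top x$ and $\nabla^{(\ell)}f=U_\ell^\top\nabla f$. Fix positive constants $\mathbf L=(L_1,\dots,L_p)$; zero constants are discussed in Remark A.2. The norm $\|\cdot\|$ is Euclidean, and $\|x\|_{\mathbf L}^2=\sum_\ell L_\ell\|x^{(\ell)}\|^2$.

**Definition 2.1.** The class $\mathcal F^{\rm coord}_{0,\mathbf L}(\mathbb R^d)$ consists of the differentiable convex functions $f:\mathbb R^d\to\mathbb R$ such that
$$
\|\nabla^{(\ell)}f(x+U_\ell h)-\nabla^{(\ell)}f(x)\|\le L_\ell\|h\|\qquad\text{for all }\ell,\ x\in\mathbb R^d,\ h\in\mathbb R^{d_\ell}. \tag{1}
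$$

**Definition 2.2.** A finite set $\{(x_i,g_i,f_i)\}_{i\in I}\subset\mathbb R^d\times\mathbb R^d\times\mathbb R$ is *interpolable* if some $f\in\mathcal F^{\rm coord}_{0,\mathbf L}(\mathbb R^d)$ has $f(x_i)=f_i$ and $\nabla f(x_i)=g_i$ for all $i\in I$.

**Algorithm (CCD).** Starting from $x_0$, $K$ cycles of cyclic coordinate descent with step sizes $\gamma_\ell/L_\ell$ produce
$$
x_i=x_{i-1}-\frac{\gamma_{\ell_i}}{L_{\ell_i}}U_{\ell_i}\nabla^{(\ell_i)}f(x_{i-1}),\qquad \ell_i=(i\bmod p)+1,\quad i=1,\dots,pK.
$$

### 2.2 Necessity and sufficiency of the interpolation conditions

We first recall the inequalities that describe the class.

**Theorem 2.1** ([5, Theorem 2.2]). *For a differentiable function $f:\mathbb R^d\to\mathbb R$, the following are equivalent.*

1. *$f\in\mathcal F^{\rm coord}_{0,\mathbf L}(\mathbb R^d)$.*
2. *$f$ is convex and, for all $\ell$, $x$ and $h$,*
$$
f(x+U_\ell h)\le f(x)+\langle\nabla^{(\ell)}f(x),h\rangle+\frac{L_\ell}{2}\|h\|^2. \tag{2}
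$$
3. *For all $\ell$, $x$ and $y$,*
$$
f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\frac1{2L_\ell}\|\nabla^{(\ell)}f(x)-\nabla^{(\ell)}f(y)\|^2. \tag{3}
$$

The proof is in Appendix A.1. On a finite set of triplets, (3) becomes
$$
f_i\ge f_j+\langle g_j,x_i-x_j\rangle+\frac1{2L_\ell}\|g_i^{(\ell)}-g_j^{(\ell)}\|^2\qquad\text{for all } i,j\in I \text{ and all }\ell. \tag{4}
$$

**Theorem 2.2** ([5, Theorems 2.3 and 2.4]).

(a) *Every interpolable set satisfies (4).*

(b) *Every set of two triplets satisfying (4) is interpolable.*

(c) *Let $p\ge2$, with arbitrary $\mathbf L$ and block sizes. For every $N\ge3$, some set of $N$ triplets satisfies (4) and is not interpolable.*

The proof is in Appendix A.2. The hypothesis $p\ge2$ in (c) is implicit in [5]. It cannot be dropped, by the single-block result of [10] recalled above.

**Remark 2.1.** By (b), every pair of triplets from the set in (c) is interpolable. Hence no condition imposed on pairs alone can characterize interpolability when $p\ge2$, as suggested in [5, Remark 2.2].

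## 3 Worst-case behavior of (CCD)

Define
$$
\mathcal W_{\mathbf L}^{CCD(\gamma_\ell/L_\ell)}(p,K)=\sup\frac{f(x_{pK})-f(x_*)}{\|x_0-x_*\|_{\mathbf L}^2}.
$$
The supremum ranges over all block sizes, functions $f\in\mathcal F^{\rm coord}_{0,\mathbf L}(\mathbb R^d)$, minimizers $x_*$ of $f$, and starting points $x_0\ne x_*$.

For gradient descent (GD), given by $y_i=y_{i-1}-\alpha_i\nabla\varphi(y_{i-1})$, define similarly
$$
\mathcal W_1^{GD(\alpha)}(m)=\sup\frac{\varphi(y_m)-\varphi(y_*)}{\|y_0-y_*\|^2}.
$$
Here $\varphi$ ranges over the convex functions with $1$-Lipschitz gradient in any dimension, $y_*$ minimizes $\varphi$, and $y_0\ne y_*$.

### 3.1 A linear change of variables

**Lemma 3.1.** *Let $V_\ell\in\mathbb R^{n\times d_\ell}$ be such that $Ax=\sum_\ell\sqrt{L_\ell}\,V_\ell x^{(\ell)}$ maps $\mathbb R^d$ onto $\mathbb R^n$. Let $\varphi:\mathbb R^n\to\mathbb R$ be differentiable and put $f=\varphi\circ A$. Then $f\in\mathcal F^{\rm coord}_{0,\mathbf L}(\mathbb R^d)$ if and only if $\varphi$ is convex and*
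$$
\|V_\ell^\top(\nabla\varphi(y+V_\ell h)-\nabla\varphi(y))\|\le\|h\|\qquad\text{for all }\ell,\ y,\ h. \tag{5}
$$
*Moreover, the images $y_i=Ax_i$ of the iterates of (CCD) on $f$ satisfy*
$$
y_i=y_{i-1}-\gamma_{\ell_i}V_{\ell_i}V_{\ell_i}^\top\nabla\varphi(y_{i-1}). \tag{6}
$$

*Proof.* Since $A$ is linear and onto, $f$ is convex exactly when $\varphi$ is. We have $AU_\ell=\sqrt{L_\ell}\,V_\ell$, so $\nabla^{(\ell)}f(x)=\sqrt{L_\ell}\,V_\ell^\top\nabla\varphi(Ax)$. These identities turn (1), written with increment $h/\sqrt{L_\ell}$, into (5). Applying $A$ to the (CCD) update gives (6). ∎

### 3.2 Scale invariance and lower bound

**Theorem 3.1** ([5, Theorem 3.1]). *For all $p$, $K$, $\mathbf L$ and $\gamma_1,\dots,\gamma_p$,*
$$
\mathcal W_{\mathbf L}^{CCD(\gamma_\ell/L_\ell)}(p,K)=\mathcal W_{(1,\dots,1)}^{CCD(\gamma_\ell)}(p,K).
$$

*Proof.* Take $V_\ell=U_\ell$, so that $A$ is invertible and $\|Ax\|=\|x\|_{\mathbf L}$. By Lemma 3.1, $\varphi\mapsto\varphi\circ A$ is a bijection from $\mathcal F^{\rm coord}_{0,(1,\dots,1)}(\mathbb R^d)$ onto $\mathcal F^{\rm coord}_{0,\mathbf L}(\mathbb R^d)$, and (6) is (CCD) on $\varphi$ with step sizes $\gamma_\ell$. Minimizers also correspond under $A$. The two suprema are therefore taken over the same set of ratios. ∎

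**Theorem 3.2** ([5, Theorem 3.2]). *For all $p$, $K$, $\mathbf L$ and $\gamma_1,\dots,\gamma_p$, with $\alpha_i=\gamma_{(i\bmod p)+1}$,*
$$
\mathcal W_{\mathbf L}^{CCD(\gamma_\ell/L_\ell)}(p,K)\ge p\,\mathcal W_1^{GD(\alpha)}(pK).
$$

*Proof.* Let $(\varphi,y_0,y_*)$ be any instance for (GD) on $\mathbb R^n$. Take $d_\ell=n$ and $V_\ell=I_n$ for all $\ell$. By Lemma 3.1, $f=\varphi\circ A$ belongs to $\mathcal F^{\rm coord}_{0,\mathbf L}(\mathbb R^{pn})$, and (6) is (GD) with step sizes $\alpha_i$.

Set $x_0^{(\ell)}=y_0/(p\sqrt{L_\ell})$ and $x_*^{(\ell)}=y_*/(p\sqrt{L_\ell})$. Then $Ax_0=y_0$ and $Ax_*=y_*$, so $x_*$ minimizes $f$. Since $\|x_0-x_*\|_{\mathbf L}^2=\|y_0-y_*\|^2/p$,
$$
\frac{f(x_{pK})-f(x_*)}{\|x_0-x_*\|_{\mathbf L}^2}=p\,\frac{\varphi(y_{pK})-\varphi(y_*)}{\|y_0-y_*\|^2}.
$$
Take the supremum over $(\varphi,y_0,y_*)$. ∎

## 4 Conclusion

The interpolation theorem of [5] needs only elementary calculus. For two points, conditions (4) say that both points lie outside a slab, and this slab is wide enough to round the edge between their tangent planes. For three points, equality in a second-difference bound forces a linear relation among the gradients, which (4) does not detect. The question raised in [5] of finding exact interpolation conditions for arbitrary finite sets is not settled here.

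## Appendix

### A.1 Proof of Theorem 2.1

$1\Rightarrow2$. By (1),
$$
f(x+U_\ell h)-f(x)-\langle\nabla^{(\ell)}f(x),h\rangle=\int_0^1\langle\nabla^{(\ell)}f(x+tU_\ell h)-\nabla^{(\ell)}f(x),h\rangle\,dt\le\frac{L_\ell}2\|h\|^2.
$$

$2\Rightarrow3$. Bound $f(x+U_\ell h)$ from below by the tangent plane at $y$, and from above by (2). With $\delta=\nabla^{(\ell)}f(y)-\nabla^{(\ell)}f(x)$, this gives
$$
f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ge\langle\delta,h\rangle-\frac{L_\ell}2\|h\|^2. \tag{7}
$$
Take $h=\delta/L_\ell$.

$3\Rightarrow1$. Dropping the last term of (3) shows that $f$ is convex. Now take $y=x+U_\ell h$, and add (3) to the same inequality with $x$ and $y$ exchanged. With $\delta$ as above, this gives $\|\delta\|^2/L_\ell\le\langle\delta,h\rangle\le\|\delta\|\,\|h\|$, which implies (1). ∎

### A.2 Proof of Theorem 2.2

**(a)** Apply (3) with $x=x_i$ and $y=x_j$.

**(b)** Let $a_i(x)=f_i+\langle g_i,x-x_i\rangle$, for $i=1,2$, be the two tangent planes. Put
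$$
s=a_1-a_2,\qquad v=\nabla s=g_1-g_2,\qquad c=\max_\ell\frac{\|v^{(\ell)}\|^2}{2L_\ell}.
$$
Conditions (4) say exactly that
$$
s(x_1)\ge c\qquad\text{and}\qquad s(x_2)\le-c. \tag{8}
$$
If $c=0$, then $s$ is constant, hence zero by (8), and $f=a_1=a_2$ interpolates the data.

If $c>0$, we round the absolute value in $\max(a_1,a_2)=\frac12(a_1+a_2+|s|)$ by setting
$$
f=\frac{a_1+a_2+H\circ s}{2},\qquad H(t)=\begin{cases}|t|,&|t|\ge c,\\[2pt] \dfrac{t^2+c^2}{2c},&|t|\le c.\end{cases} \tag{9}
$$
The function $H$ is differentiable, and $H'(t)$ is $t/c$ clipped to $[-1,1]$. In particular, $H'$ is nondecreasing and $1/c$-Lipschitz. Since $a_1$, $a_2$ and $s$ are affine, $f$ is convex and differentiable, with
$$
\nabla f(x)=\tfrac12\big(g_1+g_2+H'(s(x))\,v\big).
$$

By (8), $H(s(x_1))=s(x_1)$ and $H'(s(x_1))=1$, so $f(x_1)=f_1$ and $\nabla f(x_1)=g_1$. Likewise $H(s(x_2))=-s(x_2)$ and $H'(s(x_2))=-1$, so $f(x_2)=f_2$ and $\nabla f(x_2)=g_2$.

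Finally, $s(x+U_\ell h)-s(x)=\langle v^{(\ell)},h\rangle$, and therefore
$$
\|\nabla^{(\ell)}f(x+U_\ell h)-\nabla^{(\ell)}f(x)\|\le\frac{|\langle v^{(\ell)},h\rangle|}{2c}\,\|v^{(\ell)}\|\le\frac{\|v^{(\ell)}\|^2}{2c}\,\|h\|\le L_\ell\|h\|.
$$

**(c)** Let $u,w\in\mathbb R^d$ be unit vectors supported on blocks $1$ and $2$ respectively. We sample a parabola along $u$ and tilt one gradient along $w$. For $i=-1,0,\dots,N-2$, set
$$
x_i=i\,u,\qquad f_i=\frac{L_1}2\,i^2,\qquad g_i=\begin{cases}L_1\,i\,u,&i\ne0,\\ -\sqrt{L_1L_2}\;w,&i=0.\end{cases}
$$
For $N=3$, $d=2$ and $\mathbf L=(1,1)$, these are the data of [5].

For $i\ne j$ we have
$$
f_i-f_j-\langle g_j,x_i-x_j\rangle=\frac{L_1}2(i-j)^2\ge\frac{L_1}2.
$$
The last term of (4) equals $\frac{L_1}2(i-j)^2$ for $\ell=1$, is at most $\frac{L_1}2$ for $\ell=2$, and vanishes for $\ell>2$. Hence (4) holds.

Suppose that $f\in\mathcal F^{\rm coord}_{0,\mathbf L}(\mathbb R^d)$ interpolates these data. Adding (2) for the two displacements $\pm u$ gives
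$$
\Delta(x):=f(x+u)+f(x-u)-2f(x)\le L_1\qquad\text{for all }x\in\mathbb R^d.
$$
Since $\Delta(0)=f_1+f_{-1}-2f_0=L_1$, the origin maximizes $\Delta$. Thus
$$
0=\nabla\Delta(0)=g_1+g_{-1}-2g_0=2\sqrt{L_1L_2}\;w,
$$
a contradiction. ∎

**Remark A.1.** The function (9) can also be written as
$$
\max_{0\le\lambda\le1}\big\{(1-\lambda)a_1+\lambda a_2+c\,\lambda(1-\lambda)\big\}.
$$
Computing the conjugate in [5, Appendix A.3] gives the same expression with $s(x_1)$ in place of $c$, so the two interpolants belong to one family. The closed form shows that this other choice requires $s(x_1)\le-s(x_2)$. The ordering of the two points assumed in [5] should accordingly be reversed, which does not affect the statement.

**Remark A.2.** Theorem 2.1 and Theorem 2.2(a),(b) extend to zero constants under the conventions $0/0=0$ and $r/0=+\infty$ for $r>0$. Indeed, suppose $L_\ell=0$. Inequality (7) holds for all $h$, so it forces $\delta=0$ and yields (3). Conversely, (3) forces $\delta=0$, which gives (1). In (b), conditions (4) force $v^{(\ell)}=0$, and the proof is unchanged. Part (c) uses only that two of the constants are positive. In Section 3, positivity is needed to define the step sizes $\gamma_\ell/L_\ell$.
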